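# Smoothed Energy Score ensembles: the exact price of a differentiable loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble networks for multivariate regression can be trained with an Energy Score in which the Euclidean norm is replaced by $\sqrt{\varepsilon+|v|^2}$, to make the loss differentiable. We ask what this replacement costs when the loss is minimized exactly and the resulting $m$-member ensemble is evaluated with the original score. For bounded densities on the $d$-dimensional unit cube, we show that the worst-case excess score is of order
$$m^{-1-1/d}+\left(\frac{\sqrt\varepsilon}{\log(2+m\varepsilon^{d/2})}\right)^{d+1},$$
uniformly in $m$ and $\varepsilon\le1$. Smoothing therefore preserves the optimal rate if and only if $\varepsilon=O(m^{-2/d})$. For fixed $\varepsilon$ and any compactly supported bounded density, we show that no stationary point of the loss improves on the rate $1/m$ of random sampling. We also find exact rates for uniform and Dirichlet targets. For the uniform distribution on an interval, the $m$ members of an optimal ensemble occupy only about $\sqrt m$ distinct locations.

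## 1 Introduction

A distributional regression model predicts the conditional distribution $P=P(Y\mid X=x)$ of a target $Y\in\mathbb R^d$. A simple non-parametric prediction is an *ensemble*: a list of $m$ vectors, each carrying probability $1/m$. Roordink and Hess [1, Sect. 2.4] train a neural network to return such a list by minimizing the Energy Score [2]. Kanazawa and Gupta [3] take a related approach. To obtain gradients everywhere, the loss in [1] uses the smoothed norm $\sqrt{\varepsilon+|v|^2}$. The predictions are then evaluated with the unsmoothed score.

This change looks harmless, since the smoothed score is still strictly proper. However, propriety describes the minimizer among all distributions, and says little about the minimizer among ensembles of size $m$. It is therefore natural to ask how good that ensemble is, and how small $\varepsilon$ has to be.

Without smoothing, the minimizers are the support points of Mak and Joseph [4]. Colasanto et al. [5] give sharp rates for them: for regular $d$-dimensional targets, the excess score is of order $m^{-1-1/d}$, against $1/m$ for a random sample. Work on smooth losses has focused on other properties. Rux et al. [6] construct a different smoothing of the norm, with guarantees for gradient flows. Chen et al. [7] show that stationary points of smooth kernel losses integrate functions from the kernel's own Hilbert space very accurately. Neither gives rates under the unsmoothed score, and we know of no earlier result that determines their dependence on $\varepsilon$.

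Our answer builds on two older ideas. First, equal weights limit the accuracy of a quadrature rule. Bernstein [8] showed that degree $t$ on an interval requires order $t^2$ equally weighted nodes, and Dai and Feng [9] give sharp multivariate versions. Gautschi and Yanagiwara [10] found repeated nodes in equal-weight rules that are optimal for polynomial criteria. Second, analyticity restricts where the mass of a stationary measure can lie. Fellner and Raoul [11] use this for interaction equations, and Polyanskiy and Wu [12] use it to count the atoms of a maximum likelihood estimator.

**Contributions**

1. We determine the worst-case excess score of optimal smoothed ensembles up to constant factors, jointly in $m$ and $\varepsilon$. This gives the exact threshold $\varepsilon\asymp m^{-2/d}$.
2. For a fixed target and fixed $\varepsilon$, we show that the excess score at a stationary point decreases only logarithmically with the excess training loss. As a result, it never beats the rate of random sampling.
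3. We derive exact rates for balls, cubes and Dirichlet distributions, and count the distinct members in dimension one.

## 2 Energy Score Ensembles

### 2.1 Regret and Stationary Ensembles

For $\varepsilon\ge0$, let $k_\varepsilon(v)=\sqrt{\varepsilon+|v|^2}$. The smoothed Energy Score of a prediction $Q$ is
$$\mathrm{ES}_\varepsilon(Q,y)=\mathbb E_{Z\sim Q}\,k_\varepsilon(Z-y)-\tfrac12\,\mathbb E_{Z,Z'\sim Q}\,k_\varepsilon(Z-Z'),$$
where $Z$ and $Z'$ are independent. An ensemble of size $m$ is a measure $\mu=\frac1m\sum_{l=1}^m\delta_{y_l}$, whose members $y_l\in\mathbb R^d$ may coincide. For $Q=\mu$, the score above is the loss of [1].

All target distributions $P$ in this paper have compact support. With $\nu=\mu-P$, the expected excess score is
$$D_\varepsilon(\mu,P)=\mathbb E_{Y\sim P}\big[\mathrm{ES}_\varepsilon(\mu,Y)-\mathrm{ES}_\varepsilon(P,Y)\big]=-\tfrac12\iint k_\varepsilon(x-y)\,d\nu(x)\,d\nu(y).$$
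We call $D_\varepsilon$ the *training loss* and $D_0$ the *regret*. For $d=1$, the regret is the excess Continuous Ranked Probability Score (CRPS).

**Definition 1 (Optimal and stationary ensembles).** An ensemble of size $m$ is *$\varepsilon$-optimal* if it minimizes $D_\varepsilon(\cdot,P)$ over $(y_1,\dots,y_m)\in(\mathbb R^d)^m$. For $\varepsilon>0$, it is *$\varepsilon$-stationary* if the gradient of this function vanishes.

Optimal ensembles exist (Appendix A), and for $\varepsilon>0$ they are stationary. They are what a model returns at each input when its data, capacity and optimization are unlimited.

### 2.2 Choice of the Smoothing Parameter

Let $\mathcal P_A$ be the set of distributions on $[0,1]^d$ with a density bounded by $A$, and define
$$\rho(m,\varepsilon)=m^{-1-1/d}+\left(\frac{\sqrt\varepsilon}{\log(2+m\varepsilon^{d/2})}\right)^{d+1}.$$

**Theorem 1 (Worst-case price of smoothing).** *Let $d\ge1$ and $A>1$. There are $c,C>0$, depending only on $d$ and $A$, such that the following hold for all $m\ge1$ and $0\le\varepsilon\le1$.*

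*(i) For every $P\in\mathcal P_A$, every $\varepsilon$-optimal ensemble of size $m$ has regret at most $C\rho(m,\varepsilon)$.*

*(ii) There is a $P\in\mathcal P_A$ for which every $\varepsilon$-optimal ensemble of size $m$ has regret at least $c\rho(m,\varepsilon)$.*

The quantity $M=m\varepsilon^{d/2}$ is the average number of members in a cube of side $\sqrt\varepsilon$. We have
$$\frac{\rho(m,\varepsilon)}{\rho(m,0)}=1+\left(\frac{M^{1/d}}{\log(2+M)}\right)^{d+1}.$$
Hence a sequence $\varepsilon_m$ preserves the optimal worst-case rate if and only if $\varepsilon_m=O(m^{-2/d})$.

The main work lies in part (ii). The members of a stationary ensemble are zeros of the analytic vector field
$$F=\nabla k_\varepsilon*\nu,$$
and an analytic function can have densely spaced zeros only where it is extremely small. We construct a target with a faint, isolated component in every cube of side about $\sqrt\varepsilon$. Equal weights cannot reproduce these components. A local inversion formula then shows that $F$ is not extremely small in at least half of the cubes, so the ensemble leaves holes there. Formal proofs are given in Appendices A.1 and A.2.

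### 2.3 Fixed Smoothing

The target in Theorem 1(ii) depends on $m$ and $\varepsilon$. When $\varepsilon$ is fixed, smoothing has a price for every target with a bounded density. We write $\asymp$ for upper and lower bounds up to constant factors. In Theorems 2–4, the constants depend only on $P$ and $\varepsilon$.

**Theorem 2 (Regret at stationary points).** *Let $P$ have compact support and a bounded density, and let $\varepsilon>0$. Every $\varepsilon$-stationary ensemble $\mu$ with $D_\varepsilon(\mu,P)\le1$, of any size, satisfies*
$$D_0(\mu,P)\asymp\Big[\log\big(2+1/D_\varepsilon(\mu,P)\big)\Big]^{-(d+1)}.$$
*The lower bound also holds when $D_\varepsilon(\mu,P)>1$. The upper bound does not require stationarity.*

Thus, among all ensembles with a given small training loss, the stationary ones have the largest possible regret, up to a constant. Equal weights also limit how small the training loss can be, which gives the next result.

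**Theorem 3 (Random sampling barrier).** *Let $P$ have compact support and a bounded density, and let $\varepsilon>0$. Every $\varepsilon$-stationary ensemble of size $m$ has regret at least $c/m$.*

For comparison, $m$ independent draws from $P$ have expected regret $\mathbb E|Y-Y'|/(2m)$. Theorems 2 and 3 are proved in Appendices A.3 and A.4.

## 3 Examples

For common targets, the exact rate is determined by the part of the boundary where $P$ is thinnest. Table 1 lists an exponent $\gamma$ for each target. It describes the mass $\tau^\gamma$ that lies within depth $\tau$ of a suitable supporting hyperplane.

**Table 1.** Order of the regret of optimal ensembles of size $m$.

| Target in $\mathbb R^d$ | $\gamma$ | $\varepsilon=0$ | fixed $\varepsilon>0$ |
|---|---|---|---|
| Uniform on a ball | $(d+1)/2$ | $m^{-1-1/d}$ | $m^{-1}$ |
| Uniform on a cube | $d$ | $m^{-1-1/d}$ | $m^{-1/2-1/(2d)}$ |
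| $\mathrm{Dir}(\alpha_0,\dots,\alpha_d)$, all $\alpha_i\ge1$ | $\sum_i\alpha_i-\min_i\alpha_i$ | $m^{-1-1/d}$ | $m^{-(d+1)/(2\gamma)}$ |

**Theorem 4 (Exact rates).** *Let $P$ and $\gamma$ be as in Table 1, and let $\varepsilon>0$. For all sufficiently large $m$, every $\varepsilon$-optimal ensemble $\mu$ of size $m$ satisfies*
$$\log\frac1{D_\varepsilon(\mu,P)}\asymp m^{1/(2\gamma)},\qquad D_0(\mu,P)\asymp m^{-(d+1)/(2\gamma)}.$$
*If $d=1$, its number of distinct members is of order $m^{1/(2\gamma)}$.*

The proof is given in Appendix A.5. The ball shows that Theorem 3 is sharp in every dimension. On a cube, $m$ smoothed members achieve only the rate of $\sqrt m$ unsmoothed members.

For a $\mathrm{Beta}(2,2)$ target, the unsmoothed optimum consists of $m$ distinct quantiles and has excess CRPS of order $m^{-2}$. For any fixed $\varepsilon>0$, the optimum has order $m^{1/4}$ distinct members and excess CRPS of order $m^{-1/2}$. It is eventually worse than a random sample, although its training loss decays faster than every power of $m$.

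## 4 Conclusion

We have determined the price of smoothing the norm in an Energy Score ensemble loss. For targets of unit scale, taking $\varepsilon$ of order at most $m^{-2/d}$ is necessary and sufficient to retain the optimal worst-case rate. With a fixed $\varepsilon$, exact minimization is asymptotically no better than random sampling, and often worse.

These results concern population losses, exact stationary points and compactly supported targets, and the constants depend on the dimension. They do not suggest that the experiments in [1] were harmed by smoothing. We leave open the exact threshold for a single regular target, such as the uniform distribution on a cube, when $\varepsilon$ decreases with $m$.

## References

1. Roordink, D., Hess, S.: Scoring rule nets: beyond mean target prediction in multivariate regression. arXiv:2409.14456
2. Gneiting, T., Raftery, A.E.: Strictly proper scoring rules, prediction, and estimation. J. Amer. Statist. Assoc. 102 (2007)
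3. Kanazawa, T., Gupta, C.: Sample-based uncertainty quantification with a single deterministic neural network (2022)
4. Mak, S., Joseph, V.R.: Support points. Ann. Statist. 46 (2018)
5. Colasanto, F., Focardi, M., Fornasier, M., Mattesini, F.: Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497
6. Rux, N., Quellmalz, M., Steidl, G.: Smoothed distance kernels for MMDs and applications in Wasserstein gradient flows. arXiv:2504.07820
7. Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., Oates, C.J.: Stationary MMD points. arXiv:2505.20754
8. Bernstein, S.N.: Sur les formules de quadrature de Cotes et Tchebycheff. C. R. Acad. Sci. URSS 14 (1937)
9. Dai, F., Feng, H.: Chebyshev-type cubature formulas for doubling weights on spheres, balls and simplexes. arXiv:1705.04864
10. Gautschi, W., Yanagiwara, H.: On Chebyshev-type quadratures. Math. Comp. 28 (1974)
11. Fellner, K., Raoul, G.: Stable stationary states of non-local interaction equations. Math. Models Methods Appl. Sci. 20 (2010)
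12. Polyanskiy, Y., Wu, Y.: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244
13. Watson, G.N.: A Treatise on the Theory of Bessel Functions, 2nd edn. Cambridge University Press (1944)
14. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Math. USSR Izv. 7 (1973)
15. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159 (1993)
16. Yomdin, Y.: Remez-type inequality for discrete sets. Israel J. Math. 186 (2011)

## A Proofs

The positive constants $c,C$ may change from line to line. We write $B(x,R)$ for a closed ball in $\mathbb R^d$, $|S|$ for volume, $\nu=\mu-P$, and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. We omit the arguments of $D_\varepsilon$ when they are clear.

**Fourier representation.** Insert $s=\varepsilon+|x|^2$ in $\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ts})t^{-3/2}dt$, and write $e^{-t|x|^2}$ as a Fourier integral. For a constant $a_d>0$, this gives
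$$k_\varepsilon(x)=\sqrt\varepsilon+a_d\int(1-\cos\xi\cdot x)\frac{\kappa(\sqrt\varepsilon|\xi|)}{|\xi|^{d+1}}\,d\xi,\qquad D_\varepsilon=\frac{a_d}2\int|\hat\nu(\xi)|^2\frac{\kappa(\sqrt\varepsilon|\xi|)}{|\xi|^{d+1}}\,d\xi.\tag{1}$$
Here, with $\lambda=(d+1)/2$,
$$\kappa(r)=\frac1{\Gamma(\lambda)}\int_0^\infty u^{\lambda-1}e^{-u-r^2/(4u)}du=\frac{2^{1-\lambda}}{\Gamma(\lambda)}r^\lambda K_\lambda(r).$$
Since $0<\kappa\le\kappa(0)=1$ on $[0,\infty)$, we have $0<D_\varepsilon\le D_0$ whenever $\mu\ne P$. The Bessel function $K_\lambda$ has no zeros in the right half-plane, and is asymptotic to $\sqrt{\pi/(2r)}\,e^{-r}$ there [13, §§7.23, 15.7]. Therefore
$$|\kappa(r)|\asymp(1+|r|)^{d/2}e^{-\operatorname{Re}r}\qquad\text{for }|\arg r|\le\pi/4.\tag{2}$$

**Existence of minimizers.** Up to a constant factor, $D_0$ is the average over directions of the squared $L^2$ distance between the distribution functions of the projections of $\mu$ and $P$. For fixed $m$, it thus tends to infinity when any member does. Since $|D_\varepsilon-D_0|\le2\sqrt\varepsilon$, the continuous function $D_\varepsilon$ attains its minimum.

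**Normalization.** For $\varepsilon>0$, dilating both measures by $\varepsilon^{-1/2}$ reduces the smoothing parameter to $1$. It multiplies training loss and regret by $\varepsilon^{-1/2}$, and preserves optimality and stationarity. We write $k=k_1$ and $F=\nabla k*\nu$.

The gradient of $D_1$ in $y_l$ is $-F(y_l)/m$, so $F$ vanishes at every member of a stationary ensemble. For $|\operatorname{Im}z|\le1/2$ we have $\operatorname{Re}(1+z\cdot z)>|z|^2$. Hence each component of $\nabla k(z)=z/\sqrt{1+z\cdot z}$ is holomorphic and bounded by $1$ on this tube, and each component of $F$ is bounded by $2$.

We now give four helper lemmas.

**Lemma 1 (Regret from holes).** *Let $P$ be supported in a cube of side $R$, and let $0<\delta\le R$. Let $S$ consist of the points of the cube at distance at least $\delta$ from all members of $\mu$. Then $D_0\ge c_dR^{-d}P(S)^2\delta^{d+1}$.*

*Proof.* Fix a smooth probability density $\psi$ supported in $B(0,1/3)$, and let $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$. On the $\delta/3$-neighbourhood of $S$, the function $\psi_\delta*\mu$ vanishes, while $\psi_\delta*P$ has integral at least $P(S)$. By Cauchy–Schwarz, Plancherel and (1),
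$$P(S)^2\le CR^d\int|\hat\psi(\delta\xi)|^2|\hat\nu(\xi)|^2d\xi\le CR^d\delta^{-d-1}D_0.\qquad\square$$

In particular, suppose that $P$ has a bounded density and $\mu$ has $m'$ distinct members. Taking $\delta=c(m')^{-1/d}$ gives $P(S)\ge1/2$, so
$$D_0\ge c\,(m')^{-1-1/d},\tag{3}$$
where $c$ depends only on $d$, $R$ and the density bound.

**Lemma 2 (Regret from training loss).** *If $P$ has a density bounded by $A$, then every ensemble and every $\Omega>0$ satisfy*
$$D_0\le C_d\big(A\,\Omega^{-d-1}+e^{\sqrt\varepsilon\,\Omega}D_\varepsilon\big).$$

*Proof.* By (1) and (2),
$$I:=\int_{|\xi|\le\Omega}|\hat\nu|^2|\xi|^{-d-1}d\xi\le Ce^{\sqrt\varepsilon\,\Omega}D_\varepsilon.$$
Since $\int|\hat P|^2\le CA$, we also have $\int_{|\xi|\le\Omega}|\hat\mu|^2\le C(A+\Omega^{d+1}I)$.

For the high frequencies, we use Wiener's classical positivity argument. Let $w$ be the self-convolution of the indicator of $B(0,\Omega/2)$, normalized so that $w(0)=1$. Then $\hat w\ge0$ and $c\mathbf 1_{B(0,\Omega/2)}\le w\le\mathbf 1_{B(0,\Omega)}$. For every $\xi_0$,
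$$\int w(\xi-\xi_0)|\hat\mu(\xi)|^2d\xi=\iint\hat w(x-y)e^{-i\xi_0\cdot(x-y)}d\mu(x)d\mu(y)\le\int w|\hat\mu|^2.$$
Cover $\{|\xi|>\Omega\}$ by the balls of radius $\Omega/2$ centred at $\Omega j/\sqrt d$, for $j\in\mathbb Z^d$. Since $\sum_j(1+|j|)^{-d-1}<\infty$, we get
$$\int_{|\xi|>\Omega}|\hat\mu|^2|\xi|^{-d-1}d\xi\le C(A\Omega^{-d-1}+I).$$
The corresponding integral for $P$ is at most $CA\Omega^{-d-1}$. The claim follows from (1). $\square$

The next lemma uses two published results on a real polynomial $q$ of degree at most $t$.

- *Remez inequality* [14]. If $S$ is a subset of positive volume of a convex body $K\subset\mathbb R^d$, then $\sup_K|q|\le(4d|K|/|S|)^t\sup_S|q|$.
- *Tube bound* [15]. If $q\not\equiv0$ and $B$ is a ball of radius $R$, then the $\delta$-neighbourhood of $\{q=0\}\cap B$ has volume at most $C_d\sum_{i=1}^d(t\delta)^iR^{d-i}$.

Yomdin [16] combines estimates of these two kinds in a related way.

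**Lemma 3 (Sparse zeros).** *There is an $\ell_0=\ell_0(d)<1/4$ with the following property. Let $0<\ell\le\ell_0$, $R\ge1$, $n\ge1$, $H>0$ and $b\in\{0,\dots,d-1\}$. Let $u$ be holomorphic on*
$$T(x_0,R)=\{z\in\mathbb C^d:|\operatorname{Re}z-x_0|<R+1,\ |\operatorname{Im}z|<1/4\}$$
*and real at real points. Suppose that all its derivatives of order $b$ are bounded by $H$ there, and that one of them has modulus at least $He^{-n}$ at a point of $B(x_0,R)$. Then at least half of $B(x_0,\ell)$, by volume, lies at distance at least $c/n$ from the real zeros of $u$, where $c=c(d,\ell,R)\in(0,\ell]$.*

*Proof.* **Step 1: normalization.** Assume $H=1$, and let $\sigma$ be the maximum of $|u|$ on $B'=B(x_0,R+1/2)$. On $T(x_0,R)$, the function $u$ is within $C$ of its Taylor polynomial of degree $b-1$, taken to be zero if $b=0$. Equivalence of norms on these polynomials gives $|u|\le C(1+\sigma)$ there.

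By Cauchy's estimate, the derivatives of order $b+1$ are bounded by $C$ on $B'$. Finite differences with step $h\le1/(2d)$ therefore give $e^{-n}\le(2/h)^b\sigma+Ch$. Taking $h=ce^{-n}$ shows that $\sigma\ge e^{-Cn}$. After dividing by $C(1+\sigma)$, we may assume that $|u|\le1$ on $T(x_0,R)$ and $|u(x_1)|\ge e^{-Cn}$ for some $x_1\in B'$.

**Step 2: propagation.** Put $\Lambda=d2^{d+4}$ and $\ell_0=\Lambda^{-2}/8$. For $x\in B'$, let $q_t$ be the Taylor polynomial of $u$ at $x$ of degree $t$. Cauchy's estimate on complex lines through $x$ with real direction gives
$$|u-q_t|\le\sum_{i>t}(8\ell)^i\le\Lambda^{-2t}\qquad\text{on }B(x,2\ell).\tag{4}$$
Let $S\subset B(x,2\ell)$ have volume at least $|B(x,\ell)|/4$. The Remez inequality and (4) give $\sup_{B(x,2\ell)}|u|\le\Lambda^t\sup_S|u|+2\Lambda^{-t}$ for every integer $t\ge0$. Optimizing over $t$,
$$\sup_{B(x,2\ell)}|u|\le C\big(\sup_S|u|\big)^{1/2}.\tag{5}$$
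Apply (5) with $S=B(x,\ell)$ along a chain of points from $x_1$ to $x_0$, spaced at most $\ell$ apart. This gives $\sup_{B(x_0,\ell)}|u|\ge e^{-Cn}$. By (5) again, there is a $\tau=e^{-Cn}$, with a larger $C$, such that
$$\big|\{x\in B(x_0,2\ell):|u(x)|\le3\tau\}\big|<|B(x_0,\ell)|/4.\tag{6}$$

**Step 3: zeros.** By (4), there is a polynomial $q$ of degree at most $Cn$ with $|u-q|\le\tau$ on $B(x_0,2\ell)$. By (6), $q^2-4\tau^2\not\equiv0$.

Suppose that $x\in B(x_0,\ell)$ is within $\delta\le\ell$ of a zero $y$ of $u$. Then $|q(y)|\le\tau$. Either $|q(x)|\le2\tau$, so that $x$ belongs to the set in (6), or the segment from $x$ to $y$ meets $\{q^2=4\tau^2\}$. For $\delta=c/n$, the tube bound shows that the second case covers at most a quarter of $B(x_0,\ell)$. $\square$

An ensemble has *degree $t$* for $P$ if it integrates all polynomials of degree at most $t$ exactly.

**Lemma 4 (Equal-weight cubature).**

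*(i) Let $P$ and $\gamma$ be as in Table 1. For all integers $t\ge1$ and $m\ge Ct^{2\gamma}$, there is an ensemble of size $m$ and degree $t$ in the support of $P$.*

*(ii) Let $\sigma,\sigma'$ be compactly supported signed measures of total variation at most $2$. If $\sigma$ is supported in a cube of side $R$ and annihilates polynomials of degree at most $t$, then $|\iint k(x-y)\,d\sigma(x)\,d\sigma'(y)|\le Ce^{-ct}$. The constants depend only on $d$ and $R$.*

*Proof.* (i) Dai and Feng [9, Theorem 1.1 and Remark 1.3(ii)] prove the following. For the normalized weight $\prod_{i=0}^d|x_i|^{\beta_i}$ on $\mathbb S^d$, with all $\beta_i\ge0$, equal-weight rules of degree $t$ exist for every size
$$m\ge Ct^{\,d+\sum_i\beta_i-\min_i\beta_i}.$$
For the ball, take $\beta=(1,0,\dots,0)$ and delete the coordinate $x_0$. For the Dirichlet distribution, take $\beta_i=2\alpha_i-1$ and degree $2t$, and square the coordinates.

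For the cube, the case of an interval provides rules of every size at least $q=\lceil Ct^2\rceil$. Suppose that all sizes at least $q'\ge q$ are available in dimension $d-1$. If $m\ge4qq'$, then $m-(2q+1)q'\ge q^2$ is a nonnegative integer combination of $q$ and $q+1$. Thus $m=qu+(q+1)v$ with integers $u,v\ge q'$. Concatenating the two product rules gives a rule of size $m$. By induction, every size $m\ge(4q)^d$ is available.

(ii) The gradient of $k*\sigma'$ is holomorphic and bounded on $|\operatorname{Im}z|\le1/2$. After subtracting a constant, $k*\sigma'$ is therefore bounded by $C$ on a fixed complex neighbourhood of the cube. Truncating its tensor Chebyshev series gives a polynomial of total degree at most $t$ with uniform error $Ce^{-ct}$ on the cube. Integrate against $\sigma$. $\square$

### A.1 Upper bound in Theorem 1

We first recall the standard stratified sampling bound. Divide $[0,1]^d$ into $q^d$ equal cubes, where $q=\lceil m^{1/d}\rceil$, and order them so that consecutive cubes are adjacent. Cutting the mass of $P$ in this order gives $P=\frac1m\sum_lP_l$. Each probability measure $P_l$ is supported on $n_l$ consecutive cubes, and $\sum_ln_l\le q^d+m$.

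Draw $y_l\sim P_l$ independently. The expected regret is
$$\frac1{2m^2}\sum_l\mathbb E_{Y,Y'\sim P_l}|Y-Y'|\le\frac{\sqrt d\,(q^d+m)}{2qm^2}\le Cm^{-1-1/d}.$$
Since $D_\varepsilon\le D_0$, every $\varepsilon$-optimal ensemble has $D_\varepsilon\le Cm^{-1-1/d}$.

Let $M=m\varepsilon^{d/2}$. If $M\le2$, Lemma 2 with $\Omega=m^{1/d}$ gives $D_0\le Cm^{-1-1/d}$. If $M>2$, take $\Omega=(\log M)/\sqrt\varepsilon$. Then
$$D_0\le C\varepsilon^{(d+1)/2}\big((\log M)^{-d-1}+M^{-1/d}\big)\le C\rho(m,\varepsilon).\qquad\square$$

### A.2 Lower bound in Theorem 1

We first show how to recover $\nu$ locally from $F$, with smoothing parameter $1$. For multi-indices with $|\alpha|=d$, put $f_\alpha=\partial^\alpha k*\nu$. These are the derivatives of order $d-1$ of the components of $F$. Let
$$\Phi=\max_{|\alpha|=d}|f_\alpha|,\qquad g_n(x)=e^{-n|x|^2}.$$

**Lemma 5 (Local inversion).** *For $y\in\mathbb R^d$ with $|y|\le1/3$,*
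$$\int\Phi(x+iy)^2dx\le CD_1.\tag{7}$$
*For $n\ge1$ and $z\in\mathbb R^d$,*
$$|(g_n*\nu)(z)|\le e^{Cn}\max_{B(z,8)}\Phi+Cn^{-d/2}\int\frac{\Phi(x)\,dx}{(1+|x-z|)^{d+1}}.\tag{8}$$
*The constants depend only on $d$.*

The large factor $e^{Cn}$ multiplies only the local term in (8), while the coefficient of the non-local term tends to zero.

*Proof.* Since $\hat\nu(\xi)=O(|\xi|)$, differentiating (1) gives
$$\hat f_\alpha(\xi)=-(2\pi)^da_d\,(i\xi)^\alpha\hat\nu(\xi)\,\kappa(|\xi|)\,|\xi|^{-d-1}.$$
By (2), $|\xi|^{d-1}\kappa(|\xi|)e^{2|\xi|/3}$ is bounded. Plancherel's theorem and (1) now give (7).

Using $|\xi|^{2d}=\sum_{|\alpha|=d}\frac{d!}{\alpha!}\xi^{2\alpha}$, we obtain $g_n*\nu=\sum_\alpha G_\alpha*f_\alpha$, where, for suitable constants $c_\alpha$,
$$G_\alpha(x)=c_\alpha n^{-d/2}\int e^{i\xi\cdot x}e^{-|\xi|^2/(4n)}\frac{\xi^\alpha|\xi|^{1-d}}{\kappa(|\xi|)}\,d\xi.$$
By (2), $|G_\alpha|\le e^{Cn}$ everywhere.

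For $|x|\ge8$, put $\omega=x/|x|$. On each line parallel to $\omega$, deform the contour to $\zeta=\xi+i\tau|\xi|\omega$, with $\tau$ increasing from $0$ to $1/2$. Throughout the deformation,
$$\tfrac34|\xi|^2\le\operatorname{Re}(\zeta\cdot\zeta)\le|\zeta\cdot\zeta|\le\tfrac54|\xi|^2.$$
Thus $|\xi|$ continues holomorphically to $r=\sqrt{\zeta\cdot\zeta}$, with $|\arg r|<\pi/4$ and $|\xi|/2\le|r|\le2|\xi|$. The integrand is bounded near the origin and has Gaussian decay, so Cauchy's theorem applies. At $\tau=1/2$, (2) gives
$$|G_\alpha(x)|\le Cn^{-d/2}\int|\xi|\,e^{(2-|x|/2)|\xi|}d\xi\le Cn^{-d/2}|x|^{-d-1}.$$
Splitting the convolutions at radius $8$ proves (8). $\square$

We now prove Theorem 1(ii). Constants may depend on $d$ and $A$. If $M=m\varepsilon^{d/2}$ is at most a given constant, then $\rho(m,\varepsilon)\le Cm^{-1-1/d}$, and (3) proves the claim. We may therefore assume that $M$ is sufficiently large.

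**Step 1: the target.** Dilate by $\varepsilon^{-1/2}$, and divide the dilated cube into $J=\lfloor\varepsilon^{-1/2}\rfloor^d$ cells of side $s\in[1,2]$. The density bound becomes $A/(Js^d)$. Put
$$N=m/J\in[M,2^dM],\qquad\eta=N^{-d-1}.$$
Below, $o(1)$ refers to $N\to\infty$, uniformly in $J$ and in the cell. Choose integers $m_j\in\{\lfloor N\rfloor,\lceil N\rceil\}$ with sum $m$, and fix $\theta\in(0,1/2)$ with $(1-\theta)^{-d}<A$. In the cell with lower corner $v_j$, define three measures:

- $U_j$ is uniform on the cube $E_j=v_j+[0,(1-\theta)s]^d$.
- $V_j$ is uniform on $B(z_j,1/N)$, where $z_j=v_j+(1-\theta/2)s(1,\dots,1)$.
- $W_j$ is the signed measure on $E_j$, with a polynomial density of degree at most $d$, whose moments up to order $d$ equal those of $V_j$.

The Gram matrix of the monomials on $E_j$ is invertible, so $W_j$ exists. Its density is bounded by $C$, uniformly in $N$ and $s$. Our target is
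$$P=\sum_j\frac{m_j}mU_j+\frac\eta J\sum_j(V_j-W_j).$$
Its density is $(1+o(1))(1-\theta)^{-d}/(Js^d)$ on the cubes $E_j$. On the small balls, it is positive and $O(1/(NJ))$. Thus $P$ is a probability measure that satisfies the density bound, and each cell has mass $m_j/m\le2/J$.

**Step 2: the optimal training loss is small.** By Lemma 4(i), each $U_j$ has an ensemble $\mu_j$ of size $m_j$ and degree $t\ge cN^{1/(2d)}\ge d$. Let $\mu^*=\sum_j(m_j/m)\mu_j$, which is an ensemble of size $m$.

The measures $\sigma_j=\mu_j-U_j$ and $\sigma'_j=V_j-W_j$ have bounded total variation and annihilate polynomials of degree at most $d$. The derivatives of $k$ of order $2d+2$ are $O((1+|x|)^{-2d-1})$. Taylor's formula in both variables therefore gives
$$\Big|\iint k(x-y)\,d\sigma'_i(x)\,d\sigma'_j(y)\Big|\le C(1+|v_i-v_j|)^{-2d-1}.$$
The same bound holds for $\sigma_i,\sigma_j$. Its geometric mean with the bound of Lemma 4(ii) is $Ce^{-ct}(1+|v_i-v_j|)^{-d-1/2}$. Both bounds are summable over $j$. Since $D_1$ is a nonnegative quadratic form in $\nu$, we conclude that $D_1(\mu^*,P)\le C(e^{-ct}+\eta^2)/J$.

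From now on, let $\mu$ be any optimal ensemble. Since $e^{-ct}=o(\eta^2)$, it satisfies
$$D_1(\mu,P)\le C\eta^2/J.\tag{9}$$

**Step 3: every faint ball causes an error.** Put $n=8(d+2)\theta^{-2}\log N$. On $B(0,1/N)$, both $g_n$ and $g_{2n}$ equal $1+o(1)$. All mass of $P$ outside $B(z_j,1/N)$ lies at distance at least $\theta/2$ from $z_j$. Summing over cells, its contribution to $g_n*P$ or $g_{2n}*P$ at $z_j$ is at most $Ce^{-n\theta^2/8}/J=o(\eta/J)$. Hence
$$(g_n*P)(z_j)=(1+o(1))\frac\eta J,\qquad(g_{2n}*P)(z_j)=(1+o(1))\frac\eta J.$$

Because its weights equal $1/m$, every ensemble satisfies
$$\int g^2d\mu\le m\Big(\int g\,d\mu\Big)^2\qquad\text{for all }g\ge0.\tag{10}$$
Suppose that both $|(g_n*\nu)(z_j)|$ and $|(g_{2n}*\nu)(z_j)|$ were at most $\eta/(2J)$. Since $g_{2n}=g_n^2$, (10) would give $\eta/(3J)\le m(2\eta/J)^2$, that is, $N\eta\ge1/12$. This is false for large $N$. Therefore, for every $j$,
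$$\max\big\{|(g_n*\nu)(z_j)|,\ |(g_{2n}*\nu)(z_j)|\big\}>\frac\eta{2J}.\tag{11}$$

**Step 4: half of the cells contain holes.** Let $x_j$ be the centre of $E_j$, and let $R=8+2\sqrt d$, so that $B(z_j,8)\subset B(x_j,R)$. Define
$$H_j=\sup_{T(x_j,R)}\Phi,\qquad I_j=\int\frac{\Phi(x)\,dx}{(1+|x-z_j|)^{d+1}}.$$
Apply the mean value inequality to each $|f_\alpha|^2$ on complex balls of radius $1/12$. The correspondingly enlarged sets $T(x_j,R)$ have bounded overlap, so (7) gives $\sum_jH_j^2\le CD_1$. Cauchy–Schwarz and (7) give $\sum_jI_j^2\le CD_1$, because $\sum_j(1+|x-z_j|)^{-d-1}\le C$. By (9), at least half of the cells satisfy
$$H_j+I_j\le C\eta/J.$$

Consider such a cell. At $z=z_j$, the last term of (8) is at most $\eta/(4J)$ for both $n$ and $2n$, provided that $N$ is large. By (11),
$$\max_{B(z_j,8)}\Phi\ge e^{-Cn}\eta/J.$$
We can therefore apply Lemma 3 to a component of $F$, with $b=d-1$, $H=C\eta/J$ and $Cn$ in place of $n$. All members are zeros of that component. Thus half of the ball $B(x_j,\ell_0)\subset E_j$ lies at distance at least $c/n$ from the ensemble. This part of the ball has $P$-mass at least $c/J$.

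Sum over these cells and undo the dilation. A set of $P$-mass at least $c$ then lies at distance at least $c\sqrt\varepsilon/\log N$ from all members. Lemma 1 gives
$$D_0\ge c\big(\sqrt\varepsilon/\log N\big)^{d+1}.$$
Together with $N\asymp M$ and (3), this proves the theorem. $\square$

### A.3 Regret at stationary points

In the remaining proofs, we dilate so that $\varepsilon=1$, and constants may depend on $P$. To prove Theorem 2, put $n=\log(2+1/D_1)$.

If $D_1\le1$, then $D_1\le3e^{-n}$. Lemma 2 with $\Omega=n/2$ gives $D_0\le C(n^{-d-1}+e^{-n/2})\le Cn^{-d-1}$, which is the upper bound.

For the lower bound, we use a virial identity. Stationarity gives $\int x\cdot F\,d\mu=0$. Since $\nabla k$ is odd and $v\cdot\nabla k(v)=k(v)-1/k(v)$, symmetrization yields
$$\int x\cdot F\,dP=-\int x\cdot F\,d\nu=D_1+\frac12\iint\frac{d\nu(x)\,d\nu(y)}{k(x-y)}\ge D_1.$$
The inequality holds because $1/k$ is a mixture of Gaussian kernels, and hence positive definite. Some component of $F$ therefore has modulus at least $cD_1$ at a point of the support of $P$.

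By the Lebesgue density theorem, there is a ball of radius $\ell\le\ell_0$, depending only on $P$, on three quarters of which the density is at least $c$. Apply Lemma 3 to this ball, with $b=0$, $H=2$ and $Cn$ in place of $n$. At least a quarter of the ball then has density at least $c$ and lies at distance at least $c/n$ from all members. Lemma 1 gives $D_0\ge cn^{-d-1}$. $\square$

### A.4 Random sampling barrier

By Theorem 2, Theorem 3 follows if every ensemble of size $m$ satisfies
$$D_1\ge\exp\big(-Cm^{1/(d+1)}\big).\tag{12}$$
We prove this by a quantitative form of Bernstein's obstruction. Translate $P$ so that its support lies in $\{2\le|x|\le R\}$.

**Test functions.** For $n\ge1$, call an entire function $g$ *admissible* if $|g(x+iy)|\le e^{Cn-|x|}$ for $|y|\le1$, with $C$ independent of $n$. Shifting the Fourier integral gives $|\hat g(\xi)|\le e^{Cn-|\xi|}$. By Cauchy–Schwarz, (1) and (2), an admissible function and all its real translates satisfy
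$$\Big|\int g\,d\nu\Big|\le e^{Cn}\sqrt{D_1}.\tag{13}$$

Let $\chi_n=(n/\pi)^{d/2}g_n*\mathbf 1_{B(0,R+2)}$. On $\mathbb R^d$ we have $0<\chi_n\le1$, and $\chi_n\ge c$ on $B(0,R+1)$. Moreover,
$$|\chi_n(x+iy)|\le2^{d/2}\exp\big(n|y|^2-n(|x|-R-2)_+^2/2\big).$$
Hence $G\chi_n$ and its square are admissible whenever $G$ is entire and $|G(z)|\le e^{Cn(1+|z|)}$.

For an integer $K\ge d+2$, let $h(u)=(\sin\sqrt u/\sqrt u)^{2K}$. This function is entire and nonnegative on $\mathbb R$, with $h(0)=1$. It satisfies $|h(u)|\le e^{2K\sqrt{|u|}}$ on $\mathbb C$, and $h(u)\le C(1+|u|)^{-K}$ for real $u\ge-1$.

**Case 1: some member $y$ is at distance at least $1$ from the support.** The function $g_n$ is admissible. Take $g=g_n(\cdot-y)$ with $n=\log(3m)$. Then $\int g\,d\nu\ge2/(3m)$, so (13) gives
$$D_1\ge(3m)^{-C}.\tag{14}$$
This implies (12).

**Case 2: all members are within distance $1$ of the support.** Let $y$ be a member of largest norm, so that $1\le|y|\le R+1$. Put
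$$u(x)=n^2(|y|^2-|x|^2),\qquad G(x)=(1+u(x))\,h(u(x))\,h(n^2|x-y|^2).$$
Then $G\chi_n$ is admissible. Since $G\ge0$ at all members and $G(y)=1$, we have $\int G\chi_n\,d\mu\ge c/m$.

On the other hand, $G\le0$ wherever $u\le-1$. Write $x=r\omega$ with $|\omega|=1$ and $2\le r\le R$. Then $|u(x)|\ge n^2\big|r-|y|\big|$ and $|x-y|\ge\big|\omega-y/|y|\big|$. Therefore
$$G(x)\le C\Big(1+n^2\big|r-|y|\big|\Big)^{-2}\Big(1+n\big|\omega-y/|y|\big|\Big)^{-2K}.$$
The radial integral is $O(n^{-2})$ and the angular integral is $O(n^{1-d})$. As the density is bounded, $\int G\chi_n\,dP\le Cn^{-d-1}$.

Choose $n$ to be a sufficiently large multiple of $m^{1/(d+1)}$. Then $\int G\chi_n\,d\nu\ge c/(2m)$, and (13) proves (12). $\square$

### A.5 Exact rates

We prove Theorem 4. By Lemma 4, every optimal ensemble of sufficiently large size satisfies
$$D_1\le C\exp\big(-cm^{1/(2\gamma)}\big).\tag{15}$$

For the reverse bound, each target in Table 1 has an affine function $L$, nonnegative on its support, such that $P(L\le\tau)\asymp\tau^\gamma$ for $0<\tau\le1$. In standard coordinates, take $L=1-x_1$ for the ball and $L=\sum_ix_i$ for the cube. For the Dirichlet distribution, take $L=1-x_i$ with $\alpha_i$ minimal, where $x_0=1-x_1-\dots-x_d$.

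Choose $K>\gamma$ in the definition of $h$, and let $g=h(n^2L)\chi_n$. Both $g$ and $g^2$ are admissible, $g\ge0$ on $\mathbb R^d$, and
$$\int g\,dP\le Cn^{-2\gamma},\qquad\int g^2dP\ge c_0n^{-2\gamma}$$
for some $c_0>0$. If both $|\int g\,d\nu|$ and $|\int g^2d\nu|$ were at most $\frac{c_0}2n^{-2\gamma}$, then (10) would give $n^{2\gamma}\le Cm$. This fails when $n$ is a sufficiently large multiple of $m^{1/(2\gamma)}$. By (13), every ensemble of size $m$ therefore satisfies
$$D_1\ge\exp\big(-Cm^{1/(2\gamma)}\big).\tag{16}$$
Equations (15) and (16) give the stated training loss, and Theorem 2 gives the stated regret.

Finally, let $d=1$ and $n=m^{1/(2\gamma)}$, and let $m'$ be the number of distinct members of an optimal ensemble. For large $m$, (14) and (15) show that all members lie within distance $1$ of the support.

The function $F$ is holomorphic and bounded by $2$ on the strip $|\operatorname{Im}z|<1/2$. By Appendix A.3 and (16), $|F(x_1)|\ge e^{-Cn}$ at some point $x_1$ of the support. Map the strip conformally onto the unit disc, sending $x_1$ to $0$. The members are mapped into a smaller concentric disc whose radius does not depend on $m$. They are zeros of $F$, so Jensen's formula gives $m'\le Cn$. Conversely, (3) and $D_0\le Cn^{-2}$ give $m'\ge cn$. $\square$
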